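# Summary Based Structures without Nonnegativity: A Sharp Threshold for Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary of order $d$ adds up those entries of a vector of length $N=2^n$ whose binary labels show a prescribed pattern in $d$ positions. Given all summaries of order $d$, Basis Pursuit is known to recover every nonnegative vector with fewer than $2^d$ nonzero entries. We determine how far this guarantee extends to entries of either sign. For $d=\lfloor\delta n\rfloor$ with $0<\delta<1$ fixed, the largest $k$ for which all $k$-sparse vectors are recovered is
$$N^{\,h\left((1-\sqrt{1-\delta^2})/2\right)+o(1)},$$
where $h$ is the binary entropy. More generally, we find the critical order within a factor $1+o(1)$ whenever $\log k/\log^4 n\to\infty$. Above it, Basis Pursuit is stable. Below it, no decoder has a bounded $\ell_1/\ell_1$ approximation factor, even on nonnegative signals. For all $2\le k\le N$, we also find the least number of summaries from which Basis Pursuit recovers every $k$-sparse vector, up to a constant factor in the exponent. For $k\le n$ it is $2^{\Theta(\sqrt k\log(2n/k))}$.

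## 1 Introduction

In many inference problems the coordinates of a signal are labeled by strings of binary features, and only low order statistics of the features can be observed. Khajehnejad, Yoo, Anandkumar and Hassibi [1] proposed these statistics, called summaries, as measurements for compressed sensing. Their strong recovery theorem for Basis Pursuit states that the summaries of order $d$ suffice for every nonnegative vector with at most $2^{d-1}$ nonzero entries. The exact limit for nonnegative vectors is $2^d-1$, by Kahle's theorem on marginal polytopes [2].

Two further properties are usually asked of a compressed sensing matrix: 1) recovery of entries of either sign, and 2) stability when the signal is only approximately sparse. Both matter in the resource optimization example of [1], where the entries are profits and the vector is approximately sparse. We ask what these properties cost when the measurements have to be summaries.

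We show that they appear together, at a sharp threshold. Write $\log k=n\,h(w/n)$ with $0<w\le n/2$. If $\log k/\log^4n\to\infty$, the critical order is asymptotic to
$$\Lambda=2\sqrt{w(n-w)}.\tag{1}$$
At order $(1-\epsilon)\Lambda$, some null vector has almost all of its $\ell_1$ mass on $k$ labels. At order $(1+\epsilon)\Lambda$, every null vector has at most a $1/n$ fraction of its mass on any $k$ labels. We then allow an arbitrary choice of summaries and any $k\ge2$. We prove a lower bound on the number that Basis Pursuit needs, and show that the random codebooks of [1] match it up to a constant factor in the exponent. All of our results concern strong recovery, that is, recovery of every $k$-sparse vector. They do not restrict the guarantees of [1] for random supports.

The closest earlier work is in quantum query complexity. Kothari [3] determined, up to a constant factor, the number of queries needed to identify a string from a known set of $k$ strings. With the polynomial method [4], his theorem yields the order of magnitude of the critical $d$, which we therefore do not claim as new. For the set of all strings, van Dam [5] showed that $n/2+o(n)$ queries suffice. To our knowledge, the sharp threshold and the optimal exponent for the number of summaries are new. The quantity (1) is known as the asymptotically largest eigenvalue of a $k$-vertex subgraph of the cube [6, 7, 8], and our obstruction adapts the comparison between eigenvalues and degree in [9]. Other borrowed ideas are credited where they are used. Uniqueness from low order statistics has also been studied for random supports [10, 11] and for dense random signals [12].

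## 2 Measurement Structures

Throughout, $n\ge2$, $2\le k\le N$, and logarithms are to base 2. We identify vectors in $\mathbb R^N$ with functions on $\{0,1\}^n$, and hence with multilinear polynomials. The Hamming weight of a label $z$ is $|z|$.

**Definition 1** (from [1]). A *summary* of order $d$ is a pair $(S,\mathbf c)$ with $S\subseteq\{1,\dots,n\}$, $|S|=d$ and $\mathbf c\in\{0,1\}^S$. Its row is the function $z\mapsto\mathbf 1\{z_S=\mathbf c\}$. An $(m,n,d)$ *codebook* consists of all $2^d$ summaries on each of $m$ sets of size $d$. It is *complete* if all such sets are used, and its matrix is then denoted by $A_{n,d}$. In a *random* codebook the $m$ sets are drawn independently and uniformly, and repetitions are discarded.

The row space of $A_{n,d}$ is the space of polynomials of degree at most $d$. Basis Pursuit is the program
$$\text{minimize }\|\hat{\mathbf x}\|_1\quad\text{subject to }A\hat{\mathbf x}=A\mathbf x.$$
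It *recovers* $\mathbf x$ if $\mathbf x$ is the unique minimizer. Let $e_k(\mathbf x)$ be the $\ell_1$ distance from $\mathbf x$ to the $k$-sparse vectors.

**Definition 2.** Let $\gamma_k(A)$ be the maximum of $\|v_K\|_1/\|v\|_1$ over all nonzero $v\in\ker A$ and all sets $K$ of at most $k$ labels. It is zero if the kernel is trivial.

**Lemma 2.1.** *Let $\gamma=\gamma_k(A)$.*

1. *Basis Pursuit recovers all $k$-sparse vectors if and only if $\gamma<1/2$. In that case $\|\hat{\mathbf x}-\mathbf x\|_1\le 2e_k(\mathbf x)/(1-2\gamma)$ for every $\mathbf x$.*
2. *If some decoder has $\ell_1$ error at most $Ce_k(\mathbf x)$ for every $\mathbf x\ge0$, and $\ker A\neq\{0\}$, then $C(1-\gamma)\ge1$.*
3. *If $\gamma<1$, $|K|\le k$ and $\sigma\in\{\pm1\}^K$, then some $p$ in the row space of $A$ equals $\sigma$ on $K$ and satisfies $|p|\le\gamma/(1-\gamma)$ elsewhere.*

*Proof.* Part 1 is the standard null space criterion [13, Theorems 4.5 and 4.12]. For part 2, take $v,K$ attaining $\gamma$. The positive and negative parts of $v$ have the same measurements, so
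$$\|v\|_1\le C\big(e_k(v^+)+e_k(v^-)\big)\le C\|v_{K^c}\|_1.$$
For part 3, the map $v_{K^c}\mapsto-\langle\sigma,v_K\rangle$, for $v\in\ker A$, is a well defined functional of norm at most $\gamma/(1-\gamma)$ on a subspace of $\ell_1(K^c)$. Its Hahn–Banach extension supplies values of $p$ outside $K$ for which $p\perp\ker A$. ∎

Define $g$ on $[0,1]$ by $g(h(q))=2\sqrt{q(1-q)}$, and put $g=1$ on $[1,\infty)$. Thus $\Lambda=n\,g(n^{-1}\log k)$. The function $g$ is nondecreasing and concave, as observed by Wootters [14]. Indeed, at the point $1/\cosh s$ its inverse has derivative $s/(\ln 2\,\sinh s)$, which decreases with $s$.

## 3 Recovery Guarantees and Their Limits

### 3.1 A Spectral Obstruction

Let $Q$ be the adjacency matrix of the cube. For a nonempty set $K$ of labels, let $\lambda(K)$ be the largest eigenvalue of the subgraph induced on $K$. Let $\mathcal B_r=\{z:|z|\le r\}$.

The entry of $Q$ between the normalized indicators of the layers $|z|=t$ and $|z|=t+1$ is $\sqrt{(t+1)(n-t)}$. Testing against the sum of these indicators over $r-j\le t\le r$ gives
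$$\lambda(\mathcal B_r)\ge\frac{2j}{j+1}\sqrt{(r-j+1)(n-r+1)},\qquad 1\le j\le r\le n.\tag{2}$$

**Lemma 3.1.** *Let $p$ have degree at most $d$.*

1. *If $p(z)=(-1)^{|z|}$ on $K$, then $d\,\|p\|_\infty\ge\lambda(K)$.*
2. *If $p(z)=(-1)^{|z|}$ on $\mathcal B_{r+j}$, where $j\ge1$, then $d^{\,j}\|p\|_\infty\ge\lambda(\mathcal B_r)^j$.*

*Proof.* Let $P$ and $Z$ be the diagonal matrices with entries $p(z)$ and $(-1)^{|z|}$. Note that $ZQ=-QZ$. Put
$$F(t)=e^{itQ/2}Pe^{-itQ/2}.$$
The Walsh function indexed by $S$ is an eigenvector of $Q$ with eigenvalue $n-2|S|$. In the Walsh basis, the $(S,S')$ entry of $P$ vanishes when $|S\triangle S'|>d$. Hence $F$ is a trigonometric polynomial of degree at most $d$, and $\|F(t)\|=\|p\|_\infty$ for real $t$.

Bernstein's inequality states that $\|f'\|_\infty\le d\|f\|_\infty$ for every scalar trigonometric polynomial $f$ of degree at most $d$. Applying it to $F$ between any two unit vectors, we get $\|F^{(j)}(0)\|\le d^{\,j}\|p\|_\infty$, where
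$$F^{(j)}(0)=(i/2)^j\sum_{l=0}^j(-1)^l\binom jl Q^{j-l}PQ^l .$$

For part 1, let $\phi\ge0$ be a unit top eigenvector of the subgraph on $K$, extended by zero. Then $P\phi=Z\phi$ and $PZ\phi=\phi$, so $\phi^TF'(0)Z\phi=i\lambda(K)$.

For part 2, choose $\phi$ in the same way for $\mathcal B_r$. For $l\le j$, the vector $Q^lZ\phi$ is supported in $\mathcal B_{r+j}$, so $PQ^lZ\phi=(-1)^lQ^l\phi$. Therefore $F^{(j)}(0)Z\phi=i^jQ^j\phi$. Finally, $Q^j\phi\ge\lambda(\mathcal B_r)^j\phi$ entrywise. ∎

**Theorem 3.1 (Failure below the Threshold).** *Fix $\epsilon>0$. If $\log k/\log n\to\infty$ and $d\le(1-\epsilon)\Lambda$, then $\gamma_k(A_{n,d})\to1$.*

*Proof.* Since $\log k\le w\log(en/w)$, we have $w\to\infty$. Put $j=\lfloor\sqrt w\rfloor$ and $r=\lfloor w\rfloor-j$. Then $|\mathcal B_{r+j}|\le2^{nh(w/n)}=k$, and (2) gives $\lambda(\mathcal B_r)\ge(1-o(1))\Lambda$.

Suppose that $\gamma=\gamma_k(A_{n,d})<1$. Lemma 2.1 provides a polynomial of degree at most $d$ that equals $(-1)^{|z|}$ on $\mathcal B_{r+j}$ and is bounded by $1/(1-\gamma)$. By Lemma 3.1,
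$$1-\gamma\le\big(d/\lambda(\mathcal B_r)\big)^j\le(1-\epsilon+o(1))^j\to0.\qquad∎$$

### 3.2 Recovery above the Threshold

We now construct polynomials of degree close to $\Lambda$ that identify a label drawn from a distribution of entropy at most $\log k$. The idea is that a bit which equals 1 with probability $q$ can be read at an average cost of $2\sqrt{q(1-q)}$ in degree, provided that many bits are read together.

In this subsection $0<\epsilon\le1$ is fixed, $n$ is large, implied constants may depend on $\epsilon$, and
$$\kappa=\sqrt n/\log^{3/2}n.$$
The one-bit tradeoff in the next proof is an instance of the Las Vegas query cost of Belovs and Yolcu [15]. We give a direct construction.

**Lemma 3.2.** *Let $I\subseteq\{1,\dots,n\}$ and $W\ge0$. For each $i\in I$, let $c_i(0),c_i(1)\in[1/\kappa,\kappa]$ satisfy $c_i(0)c_i(1)=1$. There are nonnegative polynomials $u_b$ on $\{0,1\}^I$, one for each $b\in\{0,1\}^I$, of degree at most $(1+\epsilon)W+O(\kappa\log^2n)$, such that $\sum_bu_b\le1$ and*
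$$u_b(b)\ge1-2n^{-2}\quad\text{whenever}\quad\sum_{i\in I}c_i(b_i)\le W.$$

*Proof.* Put $s_0=0$, $s_1=\kappa^{-2}$ and $s_t=\min\{1,(1+1/\kappa)s_{t-1}\}$ for $t\ge2$. This sequence reaches 1 at some step $J=O(\kappa\log n)$, and $J\le n$.

*One bit.* Fix $i$ and drop it from the notation. For $b\in\{0,1\}$ let $G(b)=\operatorname{diag}(1-2b,1,1)$. Start from equal unit vectors $\psi_0^0=\psi_0^1\in\mathbb R^3$. We choose orthogonal matrices $U_t$, not depending on $b$, such that the vectors $\psi_t^b=G(b)U_t\psi_{t-1}^b$ satisfy
$$\langle\psi_t^0,\psi_t^1\rangle=1-s_t.$$

Suppose this has been done up to step $t-1$, and let $\Gamma$ be the Gram matrix of $\psi^0_{t-1},\psi^1_{t-1}$. Define $\alpha=(\alpha_0,\alpha_1)^T\ge0$ by
$$\alpha_b^2=\tfrac12s_1\quad(t=1),\qquad\alpha_b^2=\tfrac12(s_t-s_{t-1})\,c(b)\quad(t\ge2).\tag{3}$$
The matrix $\Gamma-\alpha\alpha^T$ is positive semidefinite. For $t=1$ it is a positive multiple of the all ones matrix. For $t\ge2$ we have $\|\alpha\|^2\le\kappa(s_t-s_{t-1})\le s_{t-1}$, and $s_{t-1}$ is the smallest eigenvalue of $\Gamma$.

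Hence there are two vectors in $\mathbb R^3$ with Gram matrix $\Gamma$ and first coordinates $\alpha_0,\alpha_1$. Let $U_t$ map $\psi^0_{t-1},\psi^1_{t-1}$ to them. Applying $G(0)$ and $G(1)$ lowers their inner product by $2\alpha_0\alpha_1=s_t-s_{t-1}$, as required. In particular, $\psi_J^0\perp\psi_J^1$.

*All bits together.* For $z\in\{0,1\}^I$, put
$$\Psi_t(z)=\bigotimes_i\psi_{i,t}^{z_i},\qquad\mathbf U_t=\bigotimes_iU_{i,t},\qquad\mathbf G(z)=\bigotimes_iG(z_i).$$
The vector $\Psi_0$ does not depend on $z$, and the vectors $\Psi_J(z)$ are orthonormal. Let $\mu_1=s_1|I|/2$, and let $\mu_t=(s_t-s_{t-1})W/2$ for $t\ge2$. Put
$$m_t=(1+\epsilon)\mu_t+\frac{6\log n}{\log(1+\epsilon)}.$$
Let $\Pi_t$ be the projection onto the span of those standard basis tensors in which at most $m_t$ factors equal the first basis vector. Define
$$\widetilde\Psi_0=\Psi_0,\qquad\widetilde\Psi_t(z)=\mathbf G(z)\Pi_t\mathbf U_t\widetilde\Psi_{t-1}(z),\qquad u_b(z)=\langle\Psi_J(b),\widetilde\Psi_J(z)\rangle^2.$$

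Every step is a contraction, so $\sum_bu_b\le1$ by Bessel's inequality. Each nonzero entry of $\mathbf G(z)\Pi_t$ is a product of at most $m_t$ factors $1-2z_i$. Thus
$$\deg u_b\le2\sum_tm_t\le(1+\epsilon)(W+n/\kappa^2)+O(J\log n),$$
which is the stated bound.

Now suppose that $\sum_ic_i(b_i)\le W$. The squared norm of the part of $\mathbf U_t\Psi_{t-1}(b)$ removed by $\Pi_t$ equals $\mathbb P(Y>m_t)$, where $Y$ is a sum of independent Bernoulli variables with the means (3). Since $\mathbb EY\le\mu_t$ and $\epsilon\le(1+\epsilon)\ln(1+\epsilon)$,
$$\mathbb P(Y>m_t)\le e^{\epsilon\mu_t}(1+\epsilon)^{-m_t}\le n^{-6}.$$
Each step therefore adds at most $n^{-3}$ to $\|\widetilde\Psi_t(b)-\Psi_t(b)\|$. It follows that $u_b(b)\ge(1-n^{-2})^2$. ∎

The bits of a label may be strongly dependent, and Lemma 3.2 has an overhead for each block. We therefore need a small number of blocks for which little is lost by ignoring the dependence inside each block. Random orders are used for a similar purpose in parallel sampling [16].

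**Lemma 3.3.** *For every random label $X$, there is a partition of $\{1,\dots,n\}$ into blocks $I_1,\dots,I_B$, with $B=O(\log n)$, such that*
$$\sum_{j=1}^B\sum_{i\in I_j}H\big(X_i\mid X_{I_1\cup\dots\cup I_{j-1}}\big)\le(1+\epsilon)H(X).$$

*Proof.* Order the coordinates by a uniformly random permutation $\pi$. Let $\eta_t$ be the average over $\pi$ of $H(X_{\pi(t)}\mid X_{\pi(1)},\dots,X_{\pi(t-1)})$. The sequence $\eta_t$ is nonnegative and nonincreasing, and its sum is $H(X)$.

Start the blocks at the positions $t_1=1$ and $t_{j+1}=\lfloor(1+\epsilon)t_j\rfloor+1$. The average of the left side is then $\sum_j|I_j|\eta_{t_j}$. The blocks that start at or before a position $s$ cover at most $(1+\epsilon)s$ positions. Since $(\eta_t)$ is a nonnegative combination of the sequences $\mathbf 1\{t\le s\}$, the average is at most $(1+\epsilon)\sum_t\eta_t$. Some permutation does at least as well as the average. ∎

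**Theorem 3.2 (Strong Recovery above the Threshold).** *For every $\epsilon>0$ there is a constant $C$ such that, for all large $n$ and all $k$,*
$$d\ge(1+\epsilon)\Lambda+C\sqrt n\log^{3/2}n\quad\text{implies}\quad\gamma_k(A_{n,d})\le1/n.$$

*Proof.* Let $v\in\ker A_{n,d}$ and $|K|\le k$. We may assume that $K$ is nonempty and that $v$ has no zero in $K$. Let $X$ equal $a\in K$ with probability $|v(a)|/\|v_K\|_1$, so that $H(X)\le\log k$. Take the blocks of Lemma 3.3, and write $a_{<j}$ for the part of a label $a$ in the first $j-1$ blocks.

*Costs.* For $a\in K$ and $i\in I_j$, let $q=\mathbb P(X_i=1\mid X_{<j}=a_{<j})$. Let $c_i(0)$ be $\sqrt{q/(1-q)}$, truncated to the interval $[1/\kappa,\kappa]$, and let $c_i(1)=1/c_i(0)$. These costs depend on $a$ only through $a_{<j}$. Whether or not the truncation is active,
$$(1-q)c_i(0)+qc_i(1)\le2\sqrt{q(1-q)}+1/\kappa=g(h(q))+1/\kappa.$$
Call $\sum_ic_i(a_i)$ the cost of $a$. By Lemma 3.3 and the concavity of $g$, the expected cost of $X$ is at most
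$$n\,g\Big(\frac{(1+\epsilon)\log k}{n}\Big)+\frac n\kappa\le(1+\epsilon)\Lambda+\frac n\kappa=:V.$$

*Budgets.* By Markov's inequality, the cost of $X$ is at most $(1+\epsilon)V$ with probability at least $\epsilon/2$. For each such label, round the cost of every block up to a multiple of $\epsilon V/B$. The rounded costs add up to at most $(1+2\epsilon)V$, so at most $2^{4B/\epsilon}$ vectors of rounded costs occur. One of them, say $(W_1,\dots,W_B)$, is therefore shared by a set $K'\subseteq K$ with
$$\mathbb P(X\in K')\ge\eta:=\tfrac\epsilon2\,2^{-4B/\epsilon}\ge n^{-O(1)}.$$

*The certificate.* For each $j$ and each prefix $a_{<j}$ that occurs in $K$, apply Lemma 3.2 to $I_j$, with the costs of that prefix and the budget $W_j$. Denote the resulting polynomials by $u^{j,a_{<j}}_b$, and put
$$u_a(z)=\prod_{j=1}^Bu^{j,a_{<j}}_{a_{I_j}}(z_{I_j}),\qquad a\in K'.$$
Summing over the blocks from last to first shows that $\sum_{a\in K'}u_a\le1$. Also, $u_a(a)\ge1-2Bn^{-2}\ge1/2$.

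Let $\tau$ be a univariate polynomial with $\tau(0)=1$ and $|\tau|\le\eta/(2n)$ on $[1,n]$. The Chebyshev polynomial of the interval $[1,n]$, normalized at 0, achieves this with degree $O(\sqrt n\log(n/\eta))=O(\sqrt n\log n)$. Define
$$p(z)=\sum_{a\in K'}\operatorname{sgn}(v(a))\,u_a(z)\,\tau(|z\oplus a|).$$
Its degree is at most
$$(1+\epsilon)(1+2\epsilon)V+O(B\kappa\log^2n+\sqrt n\log n)=(1+\epsilon)^2(1+2\epsilon)\Lambda+O(\sqrt n\log^{3/2}n).$$

If $d$ is at least this large, then $\langle p,v\rangle=0$. In this inner product, the terms with $z=a$ contribute at least $\frac\eta2\|v_K\|_1$. All other terms together have absolute value at most $\frac\eta{2n}\|v\|_1$. Hence $\|v_K\|_1\le\|v\|_1/n$. Running the argument with a smaller $\epsilon$ gives the statement. ∎

### 3.3 Arbitrary Collections of Summaries

A complete codebook may contain many more rows than are needed. To describe the optimal number, put
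$$\nu=\min(n,k),\qquad y=\frac{2\nu}{\log k}\ge2,\qquad D=\sqrt{\frac{\nu\log k}{\log y}},\qquad\Phi=D\log\frac{2n}{\nu}.$$
In this subsection implied constants are absolute.

For $k\le n$ we have $D=\Theta(\sqrt k)$. For $k\ge n$, both $(\log k)/w$ and $\log y$ are $\Theta(\log(n/w))$, so $D=\Theta(\sqrt{nw})=\Theta(\Lambda)$. In all cases $\frac12\log k\le D\le\nu$ and $\log n=O(\Phi)$.

**Theorem 3.3 (Lower Bound for Arbitrary Summaries).** *Let $A$ consist of $M$ summaries of any orders. If Basis Pursuit recovers every $k$-sparse vector, then some summary has order $\Omega(D)$, and $\log M=\Omega(\Phi)$.*

*Proof.* Put $t=\lfloor\nu/2\rfloor$. In a cube of dimension $t$, take the ball of radius 1 if $k\le n$, and of radius $\max\{1,\lfloor w/2\rfloor\}$ otherwise. It has at most $k$ points. By (2) with $j=1$, applied in dimension $t$, its eigenvalue $\lambda$ is $\Omega(D)$.

Choose a uniformly random set $T$ of $t$ free coordinates, and fix the other coordinates uniformly at random. Place the ball in the resulting subcube. By Lemma 2.1, the row space contains a function that is bounded by 1 and equals the parity function on the ball. By Lemma 3.1, its restriction to the subcube has degree at least $\lambda$. So in every outcome some summary $(S,\mathbf c)$ of $A$ agrees with the fixed coordinates and has $|S\cap T|\ge\lambda$. This proves the first assertion.

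Now fix a summary of order $l$. Put $Y=|S\cap T|$ and $\xi=(n+t)/(2t)$. Any given $j$ coordinates all lie in $T$ with probability at most $(t/n)^j$. Hence the summary has the two properties above with probability
$$\mathbb E\big[2^{Y-l}\mathbf 1\{Y\ge\lambda\}\big]\le\xi^{-\lambda}2^{-l}\,\mathbb E(2\xi)^Y\le\xi^{-\lambda}2^{-l}\Big(1+(2\xi-1)\frac tn\Big)^l=\xi^{-\lambda}.$$
A union bound gives $M\ge\xi^\lambda\ge(\frac12+\frac n\nu)^\lambda$. ∎

For the converse we need certificates that are still well approximated when most summaries are discarded. The construction draws on decision trees with few wrong guesses [17], on the polynomials behind small-error quantum search [18], and on the use of small coefficient sums as in [19].

**Theorem 3.4 (Strong Recovery for Random Codebooks).** *There is an absolute constant $C$ with the following properties.*

1. *If $d\ge CD$, then Basis Pursuit with $A_{n,d}$ recovers every $k$-sparse vector.*
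2. *There are $m$ and $d$ with $m2^d\le2^{C\Phi}$ such that, with probability at least $1-2^{-n}$, the same holds for a random $(m,n,d)$ codebook.*

*Proof.* Fix a set $K$ of $k$ labels and signs $\sigma\in\{\pm1\}^K$.

*A decision tree.* Split $K$ recursively, each time on a coordinate that is not constant on the current set, until only singletons remain. The tree has depth at most $\nu$. Every $z\in\{0,1\}^n$ is routed to a leaf $a(z)\in K$.

Put $\beta=\frac12y^{-1/4}$. Call an edge *light* if it receives less than a fraction $\beta$ of the labels at its parent, and *heavy* if its sibling is light. The remaining edges are *balanced*. A path has at most $r=\lfloor4\log k/\log y\rfloor$ light edges and at most $\beta^{-1}\ln k$ balanced edges. It therefore has $O(y^{1/4}\log k)=O(D/\log y)$ edges that are not heavy. Note also that $r\ge2$, since $y\le k^2$.

*A univariate polynomial.* For $1\le j\le\nu$, put $l=\lceil\pi\sqrt{\nu/j}\rceil$ and define
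$$q_j(t)=\Big(\frac{\sin l\varphi}{l\sin\varphi}\Big)^2,\qquad\text{where }\sin^2\varphi=\frac tj\sin^2\frac\pi l.$$
This is a polynomial in $t$ of degree $l-1$. It satisfies $q_j(0)=1$, $q_j(j)=0$, and $0\le q_j(t)\le\min\{1,j/(4t)\}$ on $(0,\nu]$.

Let $q$ be the product of the $q_j$ over $j\le\min\{\nu,r+2\}$. Its degree is $O(\sqrt{\nu r})=O(D)$, and
$$\sum_{t=1}^{\nu}\binom{r+t+1}{r}q(t)\le\sum_{t>r+2}\frac{(2t)^r}{r!}\cdot\frac{(r+2)!}{(4t)^{r+2}}\le\frac{r+1}{16\cdot2^r}\le\frac1{16}.\tag{4}$$

*Interpolation.* For a leaf $a$, let $t_a(z)$ count the heavy edges on its path with which $z$ disagrees. Put
$$u_a(z)=q(t_a(z))\cdot\mathbf 1\{z\text{ agrees with all light and balanced edges on the path to }a\}.$$
Then $u_a\ge0$, $\deg u_a=O(D)$ and $u_{a(z)}(z)=1$.

Fix $z$. A path with $u_a(z)\ne0$ has a choice only at nodes where $z$ points along a light edge. There it either takes that edge, which happens at most $r$ times, or takes the heavy edge and adds one to $t_a(z)$. So at most $\sum_{j\le r}\binom{j+t}{j}=\binom{r+t+1}{r}$ such paths have $t_a(z)=t$, and only the path to $a(z)$ has $t_a(z)=0$. By (4),
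$$\sum_{a\ne a(z)}u_a(z)\le\frac1{16}.$$

Consequently the matrix $U=(u_a(b))_{b,a\in K}$ is invertible, and each row of $U^{-1}-I$ has $\ell_1$ norm at most $1/15$. Define the row vector $(f_a(z))_a=(u_a(z))_a\,U^{-1}$. For every $z$ it is within $\ell_1$ distance $2/15$ of the unit vector indexed by $a(z)$. For $z\in K$ it equals that unit vector.

The polynomial $\omega(s)=(3s-s^3)/2$ fixes $\pm1$ and maps $[-2,2]$ into $[-1,1]$. Put
$$p(z)=\omega\Big(\sum_a\sigma_af_a(z)\Big)\Big(1-\frac1{2n}\sum_af_a(z)^2\,|z\oplus a|\Big).$$
Since $\frac12\le\sum_af_a^2\le2$, we have $p=\sigma$ on $K$ and $|p|\le1-\frac1{4n}$ elsewhere. Also, $\deg p=O(D)$.

Suppose that, for all $K$ and $\sigma$, the row space of $A$ contains a function within $\frac1{10n}$ of $p$ in the uniform norm. Pairing it with a null vector $v$ whose signs on $K$ agree with $\sigma$ gives
$$\Big(1-\frac1{10n}\Big)\|v_K\|_1\le\Big(1-\frac3{20n}\Big)\|v_{K^c}\|_1,$$
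and hence $\gamma_k(A)<1/2$. This proves part 1. For part 2, it remains to find such approximations in a random codebook.

*Sampling.* Let $R$ contain each coordinate independently with probability $\rho=D/n$. For a multilinear polynomial $f=\sum_Sf_S\prod_{i\in S}z_i$, define
$$f^R(z)=\sum_{S\subseteq R}\rho^{-|S|}f_S\prod_{i\in S}z_i,\qquad\|f\|_R=\sum_{S\subseteq R}\rho^{-|S|}|f_S|.$$
Then $f^R$ depends only on $z_R$, $\mathbb Ef^R=f$, and $|f^R|\le\|f\|_R$. Since $\rho\le1$, the seminorm $\|\cdot\|_R$ is submultiplicative for products of functions on the cube.

The functions $z_i$ and $1-z_i$ have seminorm at most $2/\rho\le2ny/\nu$. The indicator in $u_a$ is a product of $O(D/\log y)$ of them, so its seminorm is at most $2^{O(\Phi)}$. Next,
$$\|t_a/\nu\|_R\le1+\frac{|R|}{\rho\nu}\le\frac n\nu\,e^{|R|/D}.$$
The polynomial $s\mapsto q(\nu s)$ is bounded by 1 on $[0,1]$. Its Chebyshev coefficients on that interval are thus at most 2 in absolute value, and the $j$th Chebyshev polynomial of $[0,1]$ has absolute coefficient sum at most $6^j$. It follows that $\|q(t_a)\|_R\le2^{O(\Phi+|R|)}$.

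The polynomial $p$ has degree at most six in the $u_a$ and the $z_i$, with absolute coefficient sum at most $(kn)^{O(1)}\le2^{O(\Phi)}$. Hence, for an absolute constant $C_1$,
$$|p^R|\le2^{C_1(\Phi+|R|)}.$$

Take $d=\min\{n,\lceil C_2\Phi\rceil\}$. Replacing $p^R$ by zero when $|R|>d$ does nothing if $d=n$. Otherwise it changes the expectation by at most
$$2^{C_1\Phi-d}\,\mathbb E\,2^{(C_1+1)|R|}\le2^{C_1\Phi-d}\exp(2^{C_1+1}D),$$
which is at most $\frac1{20n}$ when $C_2$ is large. The truncated function is bounded by $2^{O(\Phi)}$.

Average $m$ independent copies of the truncated function, using the same sets $R$ for all $K$ and $\sigma$. There are at most $2^{(n+1)k+n}$ triples $(K,\sigma,z)$. By Hoeffding's inequality and a union bound, some $m=2^{O(\Phi)}$ makes all these averages lie within $\frac1{20n}$ of their expectations, with probability at least $1-2^{-n}$.

Finally, extend each $R$ of size at most $d$ uniformly to a set of size $d$, and replace each larger $R$ by a uniform set of size $d$. These sets form a random $(m,n,d)$ codebook whose row space contains all the averages. ∎

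## 4 Recovery Bounds

We now collect the bounds that follow from Section 3. Let $d^*(n,k)$ be the least order for which Basis Pursuit with the complete codebook recovers all $k$-sparse vectors. Let $M^*(n,k)$ be the least number of summaries for which Basis Pursuit does so.

***The critical order.*** Suppose that $\log k/\log^4n\to\infty$. Then $w/\log^3n\to\infty$. Since $\Lambda\ge\sqrt{2nw}$, the additive term in Theorem 3.2 is $o(\Lambda)$. Theorems 3.1 and 3.2, together with the trivial bound $d^*\le n$, give
$$d^*(n,k)=(2+o(1))\sqrt{w(n-w)}.$$
By Lemma 2.1, at order $(1+\epsilon)\Lambda$ or more, the error of Basis Pursuit is at most $(2+o(1))e_k(\mathbf x)$ for every $\mathbf x$. At order $(1-\epsilon)\Lambda$ or less, the approximation factor of every decoder tends to infinity, even on nonnegative vectors.

***Polynomial sparsity.*** Fix $0<\delta<1$ and let $d=\lfloor\delta n\rfloor$. Inverting $g$, we find that the largest sparsity for which recovery is guaranteed is $N^{\theta(\delta)+o(1)}$, where
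$$\theta(\delta)=h\Big(\frac{1-\sqrt{1-\delta^2}}2\Big).\tag{5}$$

***Low orders.*** Theorems 3.3 and 3.4 give $d^*(n,k)=\Theta(\sqrt k)$ for $k\le n$. A single negative entry is enough to cause this loss. Let $n>d^2$, and let $\mathbf x$ be negative at the zero label, positive at $d^2+1$ of its neighbors, and zero elsewhere. If $\mathbf x$ were a minimizer, linear programming duality would give a polynomial of degree at most $d$ that is bounded by 1 and equals the signs of $\mathbf x$ on its support. The support is a star with eigenvalue $\sqrt{d^2+1}>d$, contrary to Lemma 3.1.

***The number of measurements.*** For all $2\le k\le N$, Theorems 3.3 and 3.4 give
$$\log M^*(n,k)=\begin{cases}\Theta\big(\sqrt k\,\log(2n/k)\big),&k\le n,\\[4pt]\Theta\Big(\sqrt{\dfrac{n\log k}{\log(2n/\log k)}}\Big),&k\ge n.\end{cases}$$
For example, let $k=n=\log N$. Nonnegative vectors need at most $2^{O(\log^2n)}$ summaries by [1], whereas signed vectors need $2^{\Theta(\sqrt n)}$. The smallest successful complete codebook has $2^{\Theta(\sqrt n\log n)}$ rows, so a random codebook saves a factor of order $\log n$ in the exponent.

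We have not determined the leading constant of $\log M^*$, nor that of $d^*$ when $\log k=O(\log^4n)$.

## 5 Numerical Values

The table evaluates (5). Each entry is the limiting exponent of $N$ in the sparsity that the complete codebook guarantees.

| $d/n$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Nonnegative vectors [1, 2] | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
| Signed vectors | 0.025 | 0.118 | 0.355 | 0.656 | 0.858 |

The gap is also visible at finite sizes. With $d=10$ and $n\ge101$, every nonnegative vector with at most 1023 nonzero entries is recovered. The star of Section 4 has only 102 nonzero entries, one of them negative, and is not recovered.
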